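# Sharp Minimax Rates for Distributionally Robust Learning with Convex, Unbounded Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust learning minimizes the worst expected loss over an $f$-divergence ball. Duchi and Namkoong found the exponent of the sample size in its minimax rate, for bounded losses and Cressie–Read divergences. For convex losses we determine the whole rate up to constants, jointly in the sample size, dimension, confidence level and radius. The result covers bounded, sub-Gaussian, sub-exponential and heavy-tailed losses, includes the Kullback–Leibler divergence, and needs no Lipschitz condition. It shows that robustness can make learning easier. For bounded losses, a fixed radius and a divergence of order $k>1$, the rate is $(d/n)^{1-1/k}+n^{-1/2}$, which for $k>2$ improves on the rate $\sqrt{d/n}$ of ordinary convex learning. The cost of dimension first falls and then rises as the radius grows.

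## 1 Introduction

A model that will be used on a population different from its training population should be judged by more than its average loss. One way to do this is to let an adversary reweight the data. Given a parameter set $\Theta\subset\mathbb R^d$, a loss $\ell$ and a distribution $P_0$, the goal is then to minimize

$$
\mathcal R_f(\theta;P_0):=\sup_{Q\ll P_0}\big\{\mathbb E_Q[\ell(\theta;X)]:D_f(Q\|P_0)\le\rho\big\},\qquad D_f(Q\|P_0):=\int f\Big(\frac{dQ}{dP_0}\Big)dP_0 .
$$

We observe $n$ independent draws from $P_0$, with empirical measure $\widehat P_n$. We measure an estimator by its excess risk

$$
\Delta(\theta):=\mathcal R_f(\theta;P_0)-\inf_{\theta'\in\Theta}\mathcal R_f(\theta';P_0).
$$

Duchi and Namkoong [6] study this problem for the Cressie–Read divergence of order $k>1$, with conjugate exponent $k_*=k/(k-1)$. For a bounded loss class with covering number $N$ and a fixed radius, they prove that the minimizer of $\mathcal R_f(\cdot;\widehat P_n)$ has excess risk of order at most

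$$
n^{-1/(k_*\vee2)}\sqrt{t+\log N+\log n}\tag{1}
$$

with probability $1-2e^{-t}$. Their lower bounds show that the exponent of $n$ is correct. They leave open the dependence on the dimension, the treatment of sub-Gaussian and sub-exponential losses, and the extension to other divergences.

We answer the first two questions for convex losses, and our bounds apply to a class of divergences that includes Kullback–Leibler (KL). Let the losses have scale $M$, let $\rho\le1$, and put $\epsilon=(8d+t)/n$. Theorem 4 shows that for $k>1$ the minimax excess risk at confidence $1-2e^{-t}$ is, up to constants,

$$
b\,\epsilon^{1/k_*}(\rho+\epsilon)^{1/k}\;+\;\frac{M\epsilon}{\sqrt{\rho+\epsilon}}\;+\;M\sqrt{\frac tn}.\tag{2}
$$

Here $b$ is the size of loss that can occur with probability $\epsilon$. It equals $M$ for bounded losses, $M\sqrt{\log(e/\epsilon)}$ for sub-Gaussian losses, and $M\epsilon^{-1/q}$ under a $q$th moment bound.

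The last term of (2) does not involve the dimension. For bounded losses with $M=1$, at fixed radius and confidence, accuracy $\delta$ therefore takes order $d\delta^{-k_*}+\delta^{-2}$ observations. Without robustness it takes $d\delta^{-2}$. So when $k>2$ the robust problem is the easier one in high dimension.

The reason is that the dual objective is curved in every direction but one, and the flat direction rescales the dual multiplier. We construct a reference point such that the sampling error at any near-optimal parameter is a bounded multiple of the error at the reference point, plus a remainder of small variance. Only the remainder has to be controlled across $\Theta$.

**Related work.** The closest results are [6] and two recent papers. Li [12] bounds the sample complexity of estimating the robust risk of one bounded random variable for general divergences. He also shows that distribution-free guarantees require $f$ to grow superlinearly. Aigner-Horev, Rosenberg and Weiss [1], sharpening Zhou and Liu [18], treat the 0–1 loss over classes of VC dimension $d$ and track the radius. At fixed radius their agnostic sample complexity is $d\delta^{-(k_*\vee2)}$ up to logarithms. Their lower bound shows that our gain for $k>2$ does not extend to general nonconvex classes.

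Levy et al. [11] give dimension-free algorithms for Lipschitz convex losses under $\chi^2$ and conditional value-at-risk (CVaR) uncertainty. Their bounds scale with the Lipschitz constant and the diameter of $\Theta$, and ours involve neither. For unbounded losses, Bartl and Tangpi [3] give plug-in rates for law-invariant risk measures, and Mulumudi et al. [14] study CVaR minimization under moment conditions. In [7], a ball of radius of order $1/n$ is used to obtain fast rates for the ordinary risk. Our target is the robust risk itself.

Several tools below are borrowed. Passing from curvature to a variance bound is the standard route to fast rates [4, 13], and we use a refinement of Young's inequality found in [2]. Volume comparison of sublevel sets is familiar from convex optimization [10], and it removes logarithms here much as localization does in PAC-Bayesian analysis [5]. Our restriction of the dual variables refines [12, Lemma 3.3].

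**Notation.** We write $U$ for a uniform variable on $(0,1)$ and $\|\cdot\|_m$ for the norm of $L^m(0,1)$. We abbreviate $\mathbb E_{\widehat P_n}Z-\mathbb E_{P_0}Z$ to $(\widehat P_n-P_0)Z$. Positive constants $c,C$ depend only on $f$ unless we say otherwise, and may change between lines.

## 2 Formulation

Throughout, $\Theta$ is compact and convex. The loss $\ell(\theta;x)$ is measurable in $x$, and is continuous and convex in $\theta$. We set $f=+\infty$ on $(-\infty,0)$ and write $f^*(s)=\sup_L\{sL-f(L)\}$.

**Assumption A.** *The function $f$ is continuous and strictly convex on $[0,\infty)$, has minimum $f(1)=0$, and satisfies $f(L)/L\to\infty$. It is $C^2$ near $1$, with $f''(1)>0$. There are $a>0$ and $p\in(1,2]$ such that $f^*+a\ge0$ and $(f^*+a)^{1/p}$ is convex.*

We impose this assumption everywhere. It implies that $f^*$ is finite, nondecreasing and $C^1$, that it is $C^2$ near $0$, and that $f^*(0)=0$ and $f^*(s)\ge s$. We also take $0<\rho\le1$. A larger radius is radius one for $f/\rho$, so our bounds extend to it with constants depending on $\rho$.

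For a random variable $Z$, let

$$
\mathcal R_f(Z):=\sup\{\mathbb E[LZ]:L\ge0,\ \mathbb EL=1,\ \mathbb Ef(L)\le\rho\}.
$$

This functional is monotone, subadditive and positively homogeneous. By Jensen's inequality we may take $L$ to be a function of $Z$, so it depends only on the law of $Z$. We use the following standard duality.

**Proposition 1** (Shapiro [16, Section 3.2]). *For bounded $Z$,*

$$
\mathcal R_f(Z)=\inf_{\lambda>0,\ \eta\in\mathbb R}\Big\{\eta+\lambda\rho+\lambda\,\mathbb Ef^*\Big(\frac{Z-\eta}\lambda\Big)\Big\}.\tag{3}
$$

**Divergence families.** The Cressie–Read divergence of order $k>1$ has

$$
f_k(L)=\frac{L^k-kL+k-1}{k(k-1)},\qquad f_k^*(s)+\frac1k=\frac1k\big(1+(k-1)s\big)_+^{k_*}.
$$

It satisfies Assumption A with $a=1/k$ and $p=k_*\wedge2$. The KL divergence has $f_1(L)=L\log L-L+1$ and $f_1^*(s)+1=e^s$, so we may take $a=1$ and $p=2$.

We describe the tails of the loss through its envelope $F(x):=\max_{\theta\in\Theta}|\ell(\theta;x)|$. A nonincreasing function $\tau:(0,1]\to(0,\infty)$ is a *tail profile* for $P_0$ if

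$$
P_0\big(F>\tau(u)\big)\le u\qquad\text{for all }u\in(0,1].
$$

In that case $F$ is stochastically dominated by $\tau(U)$. We assume that $\mathcal R_f(\tau(U))<\infty$. Then $\mathcal R_f(\cdot;P_0)$ is finite, convex and lower semicontinuous.

### 2.1 Examples

Each example has a scale $M>0$. For $\epsilon\in(0,1)$, it also has a level $b$ that the envelope exceeds with probability at most $\epsilon$.

**Example 1** (Bounded losses). If $F\le M$, take $\tau\equiv M$ and $b=M$.

**Example 2** (Exponential tails). If $P_0(F>z)\le\exp(1-(z/M)^\alpha)$ for all $z\geq0$, take $\tau(u)=M\log^{1/\alpha}(e/u)$ and $b=\tau(\epsilon)$. The cases $\alpha=2$ and $\alpha=1$ are the sub-Gaussian and sub-exponential ones. We allow any $\alpha>0$ when $k>1$, and $\alpha\ge1$ when $k=1$.

**Example 3** (Heavy tails). If $\mathbb EF^q\le M^q$, take $b=M\epsilon^{-1/q}$. Here we require $k>1$ and $q\ge k_*$.

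The restrictions on $\alpha$ and $q$ ensure that the robust risk is finite.

## 3 Convergence Guarantees

Fix $t\ge3$ and $\epsilon\in[t/n,1/2]$. Let $b=\tau(\epsilon)$ and $\tau_\epsilon=\tau\wedge b$, and let $\Lambda>1$ solve $f(\Lambda)=1+\rho/\epsilon$. Up to constants, $\Lambda$ is the largest weight that the adversary can put on an event of probability $\epsilon$. Define

$$
\begin{aligned}
T(\epsilon)&:=\mathcal R_f\big(\tau(U)\mathbf 1\{U\le\epsilon\}\big),\qquad \sigma:=\|\tau_\epsilon\|_2,\\
V&:=\sup\Big\{\|\tau_\epsilon L\|_2:\ L:(0,1)\to[0,\Lambda],\ \int_0^1f(L(u))\,du\le\rho\Big\}.
\end{aligned}
$$

Our bounds are in terms of

$$
r_n(\epsilon,t):=T(\epsilon)+\frac{\sigma\epsilon}{\sqrt{\rho+\epsilon}}+V\sqrt{\frac tn}.\tag{4}
$$

Let $\widehat{\mathcal R}(\theta)$ be the robust risk under $\widehat P_n$ of the truncated loss

$$
\ell^b(\theta;x):=\ell(\theta;x)\mathbf 1\{F(x)\le b\}.
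$$

Truncating by the envelope preserves convexity in $\theta$. In Example 1 nothing is removed, and $\widehat{\mathcal R}=\mathcal R_f(\cdot;\widehat P_n)$.

We begin with a pointwise concentration inequality that has two confidence levels. One event, shared by all parameters, accounts for the last term of (4). On that event, the failure probability at each parameter is much smaller.

**Theorem 1.** *There is a constant $C_1$, depending only on $f$, with the following property. Let $P_0$ have tail profile $\tau$, and let $t\ge3$ and $t/n\le\epsilon\le1/2$. Then there is an event $\mathcal E$ of probability at least $1-e^{-t}$ such that, for each $\theta\in\Theta$,*

$$
\mathbb P\Big(\mathcal E\cap\Big\{\big|\widehat{\mathcal R}(\theta)-\mathcal R_f(\theta;P_0)\big|>\tfrac12\big(\Delta(\theta)+C_1r_n(\epsilon,t)\big)\Big\}\Big)\le e^{-n\epsilon}.
$$

The proof is in Appendix A.2. For an arbitrary loss, convex or not, we may take $\Theta=\{\theta\}$ and $\epsilon=t/n$. This gives

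$$
|\widehat{\mathcal R}(\theta)-\mathcal R_f(\theta;P_0)|\le C_1r_n(t/n,t)
$$

with probability at least $1-2e^{-t}$. It extends the pointwise inequality of [6] to unbounded losses and removes its $\log n$.

For convex losses, a union bound over a cover changes only $\epsilon$.

**Corollary 1.** *Suppose that $N$ members of $\{\ell(\theta;\cdot):\theta\in\Theta\}$ form a $\gamma$-cover of this class in the supremum norm. Let $t\ge3$ and $\epsilon=(t+\log N)/n\le1/2$. With probability at least $1-2e^{-t}$, every minimizer $\widehat\theta_n$ of $\widehat{\mathcal R}$ satisfies*

$$
\Delta(\widehat\theta_n)\le2C_1r_n(\epsilon,t)+10\gamma.
$$

See Appendix A.3. For bounded losses and $k>1$, the calculations in Appendix C turn this into

$$
\Delta(\widehat\theta_n)\le C_{k,\rho}\,M\Big[\Big(\frac{t+\log N}n\Big)^{1/k_*}+\sqrt{\frac tn}\Big]+10\gamma .
$$

This improves (1) for the same estimator.

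Covering numbers are usually bounded through a Lipschitz constant, at the price of a logarithm. Without such a constant, an arbitrary empirical minimizer of bounded convex losses can fail already in the plane [8]. We therefore select a central point among the approximate minimizers. For $r>0$, let

$$
\bar\theta_n:=\text{centroid of }\Big\{\theta\in\Theta:\widehat{\mathcal R}(\theta)\le\min_\Theta\widehat{\mathcal R}+r\Big\},\tag{5}
$$

with volume taken in the affine hull of $\Theta$.

**Theorem 2.** *Let $P_0$ have tail profile $\tau$. Let $d\ge1$, $t\ge3$, $\epsilon=(8d+t)/n\le1/2$ and $r\ge C_1r_n(\epsilon,t)$. With probability at least $1-2e^{-t}$,*

$$
\Delta(\bar\theta_n)\le7r\qquad\text{and}\qquad\Big|\min_\Theta\widehat{\mathcal R}-\min_\Theta\mathcal R_f(\cdot;P_0)\Big|\le3r.
$$

The proof is also in Appendix A.3.

## 4 Lower Bounds

Given a tail condition, define the minimax risk at confidence $1-2e^{-t}$ by

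$$
\mathfrak M_n(d,t):=\sup_{\Theta,\ell}\ \inf_{\widehat\theta}\ \sup_{P_0}\ \inf\big\{x\ge0:\mathbb P(\Delta(\widehat\theta)>x)\le2e^{-t}\big\}.
$$

The first supremum is over the convex problems in $\mathbb R^d$ described in Section 2. The infimum is over all estimators, which may be randomized. The second supremum is over distributions that satisfy the tail condition.

Each term of (4) has its own source. The first comes from rare subpopulations that the sample misses. The second comes from many weak signals, which the adversary partly neutralizes. The third comes from a single two-point test.

**Theorem 3.** *Let $d\ge1$, $t\ge3$ and $\epsilon=(8d+t)/n\le1/2$. Over distributions with tail profile $\tau$,*

$$
\mathfrak M_n(d,t)\ge c\Big[T(\epsilon)+\frac{\tau(1)\,\epsilon}{\sqrt{\rho+\epsilon}}+\tau(1)\sqrt{\frac tn}\Big],
$$

*where $c>0$ depends only on $f$.*

We prove this in Appendix B. For the examples of Section 2.1 it matches Theorem 2, which gives our main result.

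**Theorem 4.** *Let $f=f_k$ with $1\le k<\infty$, and take the tail condition and the level $b$ from any of Examples 1–3. For all $0<\rho\le1$, $d\ge1$ and $t\ge3$ with $\epsilon=(8d+t)/n\le1/2$,*

$$
\mathfrak M_n(d,t)\asymp b\,\psi_k+\frac{M\epsilon}{\sqrt{\rho+\epsilon}}+M\sqrt{\frac tn},
\qquad
\psi_k:=\begin{cases}\epsilon^{1/k_*}(\rho+\epsilon)^{1/k},&k>1,\\[4pt]\dfrac{\rho+\epsilon}{1+\log(1+\rho/\epsilon)},&k=1.\end{cases}
$$

*The implied constants depend only on $k$ and on $\alpha$ or $q$. The estimator (5) attains this rate.*

See Appendix C for the proof. At a fixed radius, the minimax risk is of order $M\sqrt{t/n}$ plus $M$ times the entry below.

| Tails | Cressie–Read, $k>1$ | KL |
|---|---|---|
| bounded | $\epsilon^{1/k_*}$ | $1/\log(1/\epsilon)$ |
| sub-Gaussian | $\epsilon^{1/k_*}\sqrt{\log(1/\epsilon)}$ | $1/\sqrt{\log(1/\epsilon)}$ |
| sub-exponential | $\epsilon^{1/k_*}\log(1/\epsilon)$ | $1$ |
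| $q$th moment | $\epsilon^{1/k_*-1/q}$ | risk may be infinite |

In particular, the KL-robust risk of a sub-exponential loss is finite, but no estimator minimizes it uniformly consistently.

The theorem also describes the effect of the radius. Take bounded losses with $M=1$, an order $k>1$ and constant $t$, so that $\epsilon\asymp d/n$. The dimension-dependent part of the rate is of order $\sqrt\epsilon$ for $\rho\le\epsilon$. It falls to $\epsilon^{(k+1)/(k+2)}$ at $\rho=\epsilon^{2/(k+2)}$, and rises to $\epsilon^{1/k_*}$ at $\rho=1$. For the $\chi^2$-divergence these three values are $(d/n)^{1/2}$, $(d/n)^{3/4}$ and $(d/n)^{1/2}$.

## 5 Discussion and further work

Robustness affects convex learning in two opposite ways. It magnifies rare events, which produces the first term of (2). It also adds curvature to the objective, which shrinks the second term. Theorem 4 gives the size of both effects.

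Some questions remain. The estimator (5) uses the tail condition to choose $b$ and $r$, and we do not give a version that adapts to unknown tails. We also have not analyzed the cost of approximating the centroid. For general $f$ and $\tau$, our upper and lower bounds share the tail term, but their other terms have coefficients $\sigma,V$ and $\tau(1)$ respectively. Finally, our constants are not uniform as $\rho\to\infty$ or $k\to\infty$. CVaR, which corresponds to $k=\infty$, has a piecewise linear conjugate and falls outside Assumption A.

## A Proof of Upper Bounds

### A.1 A lemma on random convex functions

We use two facts about a convex body $K\subset\mathbb R^m$. First, $\operatorname{vol}(K-K)\le4^m\operatorname{vol}K$ [15]. Second, every closed halfspace that contains the centroid of $K$ contains at least a fraction $1/e$ of its volume [9].

**Lemma 1.** *Let $W\subset\mathbb R^m$ be a convex body, and let $G:W\to\mathbb R$ be convex and lower semicontinuous. Let $\widehat G$ be a random continuous convex function on $W$, let $\mathcal E$ be an event, and let $r>0$. Suppose that for every $w\in W$,*

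$$
\mathbb P\Big(\mathcal E\cap\big\{|\widehat G(w)-G(w)|>\tfrac12(G(w)-\min G+r)\big\}\Big)\le\delta.
$$

*Then on $\mathcal E$, outside an event of probability at most $6\cdot420^m\delta$, both of the following hold:*

1. *$|\min\widehat G-\min G|\le3r$.*
2. *The centroid $\bar w$ of $\{\widehat G\le\min\widehat G+r\}$ satisfies $G(\bar w)\le\min G+7r$.*

**Proof.** Normalize so that $r=1$ and $\min G=G(w_0)=0$. Set

$$
K_1=\{G\le1\},\qquad K=\{G\le7\},\qquad K'=w_0+3(K-K),\qquad v=\operatorname{vol}K_1.
$$

The function $G$ is bounded on a small ball inside $W$, and shrinking this ball towards $w_0$ shows that $v>0$. Convexity gives $w_0+(K-w_0)/7\subset K_1$. Hence $\operatorname{vol}K'\le12^m\operatorname{vol}K\le84^mv$.

Call $w\in W$ *good* if $|\widehat G(w)-G(w)|\le(G(w)+1)/2$. A good point has $\widehat G\ge-1/2$, and a good point with $\widehat G\le3$ lies in $K$. Let $\mathcal B$ be the set of points of $K'\cap W$ that are not good. By Fubini's theorem and Markov's inequality,

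$$
\operatorname{vol}\mathcal B<\tfrac16\,5^{-m}v\tag{6}
$$

holds on $\mathcal E$ outside an event of probability at most $6\cdot420^m\delta$.

Assume (6), and put $\mathcal A=K_1\setminus\mathcal B$. Then $\operatorname{vol}\mathcal A\ge v/2$ and $\widehat G\le2$ on $\mathcal A$. Every set of the form $(z+\mathcal A)/2$ has volume at least $2^{-m-1}v$, so none of them is contained in $\mathcal B$.

We first show that $\{\widehat G\le3\}\subset K'$. Otherwise this convex set, which contains $\mathcal A$, contains a boundary point $z$ of $K'$. The set $(z+\mathcal A)/2$ then lies in $K'\cap\{\widehat G\le3\}$. It is disjoint from $K$, because $(z+y)/2=y'$ with $y,y'\in K$ would give

$$
z=w_0+(y'-w_0)+(y'-y)\in w_0+2(K-K)\subset\operatorname{int}K'.
$$

Thus $(z+\mathcal A)/2\subset\mathcal B$, a contradiction.

Now let $z$ minimize $\widehat G$. Then $\widehat G(z)\le2$, so $z\in K'$. If $\widehat G(z)<-3$, then $\widehat G<-1/2$ on $(z+\mathcal A)/2$, and this set would again lie in $\mathcal B$. Hence $-3\le\min\widehat G\le2$, which proves the first claim.

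Finally, let $\widehat K=\{\widehat G\le\min\widehat G+1\}$. It contains $\frac45z+\frac15\mathcal A$, so its volume is at least $\frac125^{-m}v$. It is contained in $\{\widehat G\le3\}$, so $\widehat K\setminus K\subset\mathcal B$. By (6), less than a third of the volume of $\widehat K$ lies outside $K$. If $\bar w\notin K$, some closed halfspace would contain $\bar w$ and miss $K$. This contradicts Grünbaum's inequality, since $1/e>1/3$. ∎

### A.2 Proof of Theorem 1

Write $\bar\rho=\rho+\epsilon$ and $r_n=r_n(\epsilon,t)$. We use Bernstein's inequality in the following form. If $|Z|\le B$, then with probability at least $1-2e^{-s}$,

$$
|(\widehat P_n-P_0)Z|\le\sqrt{2s\operatorname{Var}(Z)/n}+2Bs/n.\tag{7}
$$

We first compare $\Lambda$ with the tail term.

**Lemma 2.** *We have $T(\epsilon)\ge c\,b\epsilon\Lambda$.*

**Proof.** Let $\Lambda_1>1$ solve $f(\Lambda_1)=1$. Since $f(L)/L$ is nondecreasing on $[1,\infty)$, we have $\Lambda\le\Lambda_1f(\Lambda)=\Lambda_1\bar\rho/\epsilon$. If $\rho\le\epsilon$, then $\Lambda\le2\Lambda_1$, and the weight $L\equiv1$ gives $T(\epsilon)\ge b\epsilon$, which suffices.

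Otherwise $\bar\rho\le2\rho$. For $c\in(0,1)$, take $L=1+c(\Lambda-1)$ on $\{U\le\epsilon\}$ and $L=1-y$ elsewhere, where

$$
y=\frac{c\epsilon(\Lambda-1)}{1-\epsilon}\le4c\Lambda_1\rho.
$$

Then $\mathbb EL=1$. For small $c$ we have $y\le1$, and convexity gives $\mathbb Ef(L)\le2c\rho+f(0)y\le\rho$. This feasible weight is at least $c\Lambda$ on $\{U\le\epsilon\}$. ∎

Next we confine the dual variables to a rectangle. Choose $A\ge1$ such that $f^*(s)\le s+As^2/7$ for $|s|\le1$, and define

$$
\lambda_0=\frac{2b\Lambda}{f(\Lambda)}=\frac{2b\epsilon\Lambda}{\bar\rho},\qquad\lambda_1=\lambda_0+b+\frac{(1+A)\sigma}{\sqrt{\bar\rho}}.
$$

**Lemma 3.** *Suppose that $|Z|\le b$ and $\mathbb EZ^2\le7\sigma^2$ under some distribution. Restricting the infimum in (3) to $\eta\in[-b,b]$ and $\lambda\in[\lambda_0,\lambda_1]$ increases it by at most $Cr_n$.*

**Proof.** For each $z$, the convex function $\eta\mapsto\eta+\lambda f^*((z-\eta)/\lambda)$ has minimum value $z$, attained at $\eta=z$. So the restriction on $\eta$ costs nothing.

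Let $g(\lambda)$ be the objective in (3) minimized over $\eta$. Then $g(\lambda)-\lambda\rho\ge\mathbb EZ$. Also $g(\lambda)-\lambda\rho$ is nonincreasing, because $\lambda f^*(z/\lambda)=\sup_L\{zL-\lambda f(L)\}$ and $f\ge0$. For $\lambda<\lambda_0$ this gives

$$
g(\lambda_0)\le g(\lambda)+\lambda_0\rho\le g(\lambda)+2b\epsilon\Lambda.
$$

For $\lambda>\lambda_1$, compare with $\lambda'=\lambda_0+b+\sigma/\sqrt{\bar\rho}$. Taking $\eta=0$ and using $|Z|/\lambda'\le1$, we get

$$
g(\lambda')\le\mathbb EZ+\lambda'\rho+A\sigma\sqrt{\bar\rho}=\mathbb EZ+\lambda_1\rho+\frac{A\sigma\epsilon}{\sqrt{\bar\rho}}\le g(\lambda)+\frac{A\sigma\epsilon}{\sqrt{\bar\rho}}.
$$

Both errors are at most $Cr_n$, by Lemma 2 and (4). ∎

Let $W=\Theta\times[-b,b]\times[\lambda_0,\lambda_1]$. For $w=(\theta,\eta,\lambda)\in W$, put

$$
S_w=\frac{\ell^b(\theta;X)-\eta}\lambda,\qquad H_w=f^*(S_w)+a,\qquad G(w)=\eta+\lambda(\rho-a)+\lambda\,\mathbb EH_w.
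$$

Define $\widehat G$ in the same way under $\widehat P_n$. These are the population and empirical dual objectives, and both are continuous and convex on $W$.

We have $S_w\le2b/\lambda_0=f(\Lambda)/\Lambda$, and this number is at most the left derivative of $f$ at $\Lambda$. Hence $0\le(f^*)'\le\Lambda$ on $(-\infty,2b/\lambda_0]$. Together with $f^*(0)=0$, this gives

$$
0\le\lambda H_w\le B:=a\lambda_1+2b\Lambda,\qquad B\epsilon\le Cr_n.\tag{8}
$$

The last bound follows from $\lambda_0\le2b\Lambda$ and Lemma 2.

We now choose the reference point. Let $\kappa=C_2r_n$, where $C_2$ is a large constant fixed below, and take

$$
w_\circ=(\theta_\circ,\eta_\circ,\lambda_\circ)\in\operatorname*{argmin}_{w\in W}\{G(w)-\kappa\log\lambda\}.
$$

This point is deterministic. The logarithmic term ensures that no near-optimal point has a multiplier much larger than $\lambda_\circ$. Write $H_\circ=H_{w_\circ}$ and $D(w)=G(w)-\min G+\kappa$.

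**Lemma 4.** *For every $w\in W$,*

$$
\kappa\,\frac\lambda{\lambda_\circ}+(p-1)\,\lambda\,\mathbb E\big(\sqrt{H_w}-\sqrt{H_\circ}\big)^2\le D(w).
$$

**Proof.** The function $(f^*+a)^{1/p}$ is convex and nondecreasing. Therefore $Y_w:=\lambda H_w^{1/p}$, which is its perspective evaluated at $(\ell^b(\theta;X)-\eta,\lambda)$, is convex in $w$. Also $\lambda H_w=Y_w^p\lambda^{1-p}$.

For $s\in[0,1]$, let $w_s=(\theta_s,\eta_s,\lambda_s)=(1-s)w_\circ+sw$, and define

$$
\Phi(s)=\eta_s+\lambda_s(\rho-a)+\lambda_s^{1-p}\,\mathbb E\big((1-s)Y_{w_\circ}+sY_w\big)^p-\kappa\log\lambda_s.
$$

Convexity of $Y$ and the choice of $w_\circ$ give $\Phi(s)\ge G(w_s)-\kappa\log\lambda_s\ge\Phi(0)$. All variables are bounded, so we may differentiate under the expectation:

$$
0\le\Phi'(0)=G(w)-G(w_\circ)-\lambda\,\mathbb E\big[H_w+(p-1)H_\circ-pH_w^{1/p}H_\circ^{1-1/p}\big]-\kappa\Big(\frac\lambda{\lambda_\circ}-1\Big).
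$$

For $x,y\ge0$, the weighted arithmetic–geometric mean inequality gives

$$
x+(p-1)y-(p-1)(\sqrt x-\sqrt y)^2=(2-p)x+2(p-1)\sqrt{xy}\ge p\,x^{1/p}y^{1-1/p}.
$$

So the bracket above is at least $(p-1)(\sqrt{H_w}-\sqrt{H_\circ})^2$. Since $G(w_\circ)\ge\min G$, the claim follows. ∎

**Lemma 5.** *We have $\operatorname{Var}(\lambda_\circ H_\circ)\le CV^2$.*

**Proof.** Let $Z=\ell^b(\theta_\circ;X)$, let $Z'$ be an independent copy, and put $L_\circ=(f^*)'(S_{w_\circ})\in[0,\Lambda]$. We can write $\lambda_\circ H_\circ=\chi(Z)$, where $\chi$ is convex and nondecreasing and $\chi'(Z)=L_\circ$. Thus

$$
\operatorname{Var}\chi(Z)=\mathbb E\big(\chi(Z)-\chi(Z')\big)_+^2\le2\,\mathbb E[L_\circ^2Z^2]+2\,\mathbb E[L_\circ^2Z'^2].\tag{9}
$$

Both $|Z|$ and $|Z'|$ are stochastically dominated by $\tau_\epsilon(U)$.

Suppose that $\lambda_\circ<\lambda_1$. The derivative of $G-\kappa\log\lambda$ in $\lambda$ is then nonnegative at $w_\circ$. By the Fenchel equality it equals $\rho-\mathbb Ef(L_\circ)-\kappa/\lambda_\circ$, so $\mathbb Ef(L_\circ)\le\rho$. The decreasing rearrangement of $L_\circ$ is therefore admissible in the definition of $V$. By the Hardy–Littlewood rearrangement inequality, each expectation on the right of (9) is at most $V^2$.

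If $\lambda_\circ=\lambda_1$, then $S_{w_\circ}\le2$ and $L_\circ\le(f^*)'(2)$. So (9) is at most $C\sigma^2$. Taking $L\equiv1$ in the definition of $V$ shows that $\sigma\le V$. ∎

**Completing the proof.** Let $\mathcal E$ be the event on which

$$
\mathbb E_{\widehat P_n}\big[F^2\mathbf 1\{F\le b\}\big]\le7\sigma^2\qquad\text{and}\qquad\big|(\widehat P_n-P_0)\lambda_\circ H_\circ\big|\le\kappa/24.
$$

We apply (7) with $s=2t$ to each condition. The first variable has mean at most $\sigma^2$ and variance at most $b^2\sigma^2$. Since $b^2t/n\le b^2\epsilon\le\sigma^2$, its deviation is at most $6\sigma^2$. For the second, Lemma 5 and (8) bound the deviation by $C(V\sqrt{t/n}+B\epsilon)\le Cr_n$, which is at most $\kappa/24$ for large $C_2$. Hence $\mathbb P(\mathcal E^c)\le4e^{-2t}\le e^{-t}$.

Fix $w\in W$ and put $\xi_w=\lambda(H_w-H_\circ)$. Then

$$
\widehat G(w)-G(w)=\frac\lambda{\lambda_\circ}(\widehat P_n-P_0)\lambda_\circ H_\circ+(\widehat P_n-P_0)\xi_w.\tag{10}
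$$

Lemma 4 gives $\lambda/\lambda_\circ\le D(w)/\kappa$. On $\mathcal E$, the first term of (10) is therefore at most $D(w)/24$ in absolute value.

By (8) and $D(w)\ge\kappa$, both $\lambda H_w$ and $\lambda H_\circ$ lie in $[0,BD(w)/\kappa]$. Factoring $\xi_w$ as a difference of squares and using Lemma 4 again, we obtain

$$
|\xi_w|\le\frac{BD(w)}\kappa,\qquad
\mathbb E\xi_w^2\le\frac{4BD(w)}\kappa\,\lambda\,\mathbb E\big(\sqrt{H_w}-\sqrt{H_\circ}\big)^2\le\frac{4BD(w)^2}{(p-1)\kappa}.
$$

Apply (7) with $s=6n\epsilon$. With probability at least $1-2e^{-6n\epsilon}$, the second term of (10) has absolute value at most

$$
CD(w)\big(\sqrt{B\epsilon/\kappa}+B\epsilon/\kappa\big).
$$

By (8), this is at most $D(w)/24$ for large $C_2$. None of the constants $C$ so far depends on $C_2$, so we can now fix it. We have shown that for every $w\in W$,

$$
\mathbb P\big(\mathcal E\cap\{|\widehat G(w)-G(w)|>D(w)/12\}\big)\le2e^{-6n\epsilon}.\tag{11}
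$$

It remains to minimize over the dual variables. Fix $\theta$. Let $g(\theta)$ and $\widehat g(\theta)$ be the minima of $G(\theta,\cdot,\cdot)$ and $\widehat G(\theta,\cdot,\cdot)$ over the rectangle. By (11), Lemma 1 applies on this rectangle with $m=2$ and $r=(g(\theta)-\min G+\kappa)/6$. It gives

$$
|\widehat g(\theta)-g(\theta)|\le\tfrac12\big(g(\theta)-\min G+\kappa\big)\tag{12}
$$

on $\mathcal E$, outside an event of probability at most $12\cdot420^2e^{-6n\epsilon}$. Since $n\epsilon\ge3$, this probability is at most $e^{-n\epsilon}$.

On $\mathcal E$, Lemma 3 gives $|\widehat g-\widehat{\mathcal R}|\le Cr_n$ throughout $\Theta$. Under $P_0$, the truncation error $|\ell-\ell^b|$ is at most $F\mathbf 1\{F>b\}$, which is stochastically dominated by $\tau(U)\mathbf 1\{U\le\epsilon\}$. Subadditivity and Lemma 3 thus give

$$
|g-\mathcal R_f(\cdot;P_0)|\le T(\epsilon)+Cr_n\le Cr_n
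$$

throughout $\Theta$. In particular, $g(\theta)-\min G\le\Delta(\theta)+Cr_n$. Substituting these bounds in (12) proves the theorem. ∎

### A.3 Proofs of Corollary 1 and Theorem 2

For the corollary, apply Theorem 1 at the $N$ points of the cover. The total failure probability is at most $e^{-t}+Ne^{-n\epsilon}=2e^{-t}$. Moving to the nearest point of the cover changes each of $\widehat{\mathcal R}$, $\mathcal R_f(\cdot;P_0)$ and $\Delta$ by at most $\gamma$. So for all $\theta$,

$$
|\widehat{\mathcal R}(\theta)-\mathcal R_f(\theta;P_0)|\le\tfrac12\big(\Delta(\theta)+C_1r_n+5\gamma\big).
$$

Using this at $\widehat\theta_n$ and at a population minimizer gives $\Delta(\widehat\theta_n)\le\frac12\Delta(\widehat\theta_n)+C_1r_n+5\gamma$, as required.

For Theorem 2, the case where $\Theta$ is a point follows directly from Theorem 1. Otherwise apply Lemma 1 in the affine hull of $\Theta$, with $G=\mathcal R_f(\cdot;P_0)$ and $\widehat G=\widehat{\mathcal R}$. Theorem 1 supplies its hypothesis with $\delta=e^{-8d-t}$. Since $6\cdot420^d\le e^{8d}$, the total failure probability is at most $2e^{-t}$. ∎

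## B Proof of Lower Bounds

We prove Theorem 3 with three constructions. In each, every estimator has the stated excess risk with probability greater than $2e^{-t}$ under some distribution. We use the fact that for $t\ge3$, each of $\frac14$, $\frac12e^{-t/2}$ and $\frac14e^{-t/4}$ exceeds $2e^{-t}$.

### B.1 The tail term

Let $u=(d\vee t)/(4n)$, so that $\epsilon\le36u$ and $u\le1/8$. Split $(0,\epsilon]$ into 36 intervals of equal length. Subadditivity, law invariance and the monotonicity of $\tau$ give $T(\epsilon)\le36\,T(u)$.

Suppose first that $d\ge t$. Let $\Theta=[0,1]^d$ and $v\in\{0,1\}^d$. We observe $X=(U,J,S)$, where $J$ is uniform on $\{1,\dots,d\}$ and independent of $U$, and $S=v_J\mathbf 1\{U\le u\}$. Take

$$
\ell(\theta;X)=\tau(U)\mathbf 1\{U\le u\}\,|\theta_J-S|.
$$

The envelope is at most $\tau(U)$. The optimal risk is zero, attained at $\theta=v$.

Draw $v$ uniformly. The expected number of observations with $U\le u$ is $d/4$. With probability at least $1/2$, the data therefore reveal at most $d/2$ coordinates of $v$. Given the data, the other coordinates are uniform. Flipping all of them preserves their conditional law, so with conditional probability at least $1/2$, at least half of them satisfy $|\widehat\theta_j-v_j|\ge1/2$.

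Thus the set $I=\{j:|\widehat\theta_j-v_j|\ge1/2\}$ has size at least $d/4$ with probability at least $1/4$. In that case four sets of size $|I|$ cover $\{1,\dots,d\}$. By subadditivity and law invariance,

$$
\Delta(\widehat\theta)\ge\tfrac12\mathcal R_f\big(\tau(U)\mathbf 1\{U\le u,\ J\in I\}\big)\ge T(u)/8.
$$

If $t>d$, use the same construction with $J\equiv1$. No observation reveals $v_1$ with probability $(1-u)^n\ge e^{-2nu}=e^{-t/2}$. So $\Delta(\widehat\theta)\ge T(u)/2$ with probability at least $\frac12e^{-t/2}$. In both cases,

$$
\mathfrak M_n(d,t)\ge T(\epsilon)/288.\tag{13}
$$

### B.2 The confidence term

This is a two-point argument in the manner of [6] and [12, Theorem 3.2]. Let $h(\pi)$ be the robust risk of a Bernoulli$(\pi)$ variable. By (3), $h$ is concave, and $h(1)=1$. Put $\pi_0=1/f^*(4)\le1/4$. Taking $\lambda=1/4$ and $\eta=0$ in (3) gives $h(\pi_0)\le1/2$.

Let $\beta=\frac12\sqrt{\pi_0t/n}$ and $\pi_1=\pi_0+\beta(1-\pi_0)$. Concavity gives $h(\pi_1)-h(\pi_0)\ge\beta/2$. On $\Theta=[0,1]^d$, with $x\in\{0,1\}$, take

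$$
\ell(\theta;x)=\tau(1)\,\theta_1\Big(x-\frac{h(\pi_0)+h(\pi_1)}2\Big).
$$

The envelope is at most $\tau(1)$. At every $\theta$, the excess risks under $\pi_0$ and $\pi_1$ sum to $\tau(1)(h(\pi_1)-h(\pi_0))/2\ge\tau(1)\beta/4$.

Bounding KL by $\chi^2$, the divergence of the sample law under $\pi_1$ from that under $\pi_0$ is at most $n\beta^2/\pi_0=t/4$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [17, Lemma 2.6]. So under one of the two laws, the excess risk is at least $\tau(1)\beta/8$ with probability at least $\frac14e^{-t/4}$. Hence

$$
\mathfrak M_n(d,t)\ge c\,\tau(1)\sqrt{t/n}.\tag{14}
$$

### B.3 The small-radius term

Adding independent noise makes the robust risk nearly linear in a small perturbation.

**Lemma 6.** *There are $\rho_0,C_3>0$, depending only on $f$, such that for each $\rho\le\rho_0$ there is a number $x$ with the following property. If $\zeta$ is a uniform sign, $Z$ is independent of $\zeta$ with $|Z|\le1$, and $\gamma\in[0,1]$, then*

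$$
0\le\mathcal R_f(\zeta+\gamma Z)-x-\gamma\,\mathbb EZ\le C_3\gamma^2\sqrt\rho.
$$

**Proof.** For small $\rho$, let $x\in(0,1)$ solve $f(1+x)+f(1-x)=2\rho$. Since $f''(1)>0$, we have $x\le C\sqrt\rho$. The weight $L=1+x\zeta$ is feasible, and it gives the lower bound.

Define $\lambda>0$ and $\eta$ by $(\pm1-\eta)/\lambda=f'(1\pm x)$. Then $1/\lambda\le C\sqrt\rho$. By the Fenchel equality, the dual objective of $\zeta$ at $(\lambda,\eta)$ equals $\mathbb E[L\zeta]=x$.

Evaluate the dual objective of $\zeta+\gamma Z$ at $(\lambda,\eta+\gamma\mathbb EZ)$. The arguments of $f^*$ are $f'(L)+\gamma(Z-\mathbb EZ)/\lambda=O(\sqrt\rho)$. For small $\rho_0$ they lie in an interval on which $(f^*)''$ is bounded. In the Taylor expansion about $f'(L)$, the linear term is $\gamma\,\mathbb E[L(Z-\mathbb EZ)]=0$. The remainder is at most $C\gamma^2/\lambda$, which gives the upper bound. ∎

Assume that $\rho\le\rho_0$, and set

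$$
\beta=\tfrac1{10}\sqrt{d/n},\qquad\gamma=1\wedge\frac\beta{4C_3\sqrt\rho}.
$$

Let $\Theta=[-1,1]^d$ and $v\in\{-1,1\}^d$. We observe $X=(\zeta,J,S)$, where $J$ is uniform on $\{1,\dots,d\}$, the sign $S$ has $\mathbb E[S\mid J]=\beta v_J$, and $\zeta$ is an independent uniform sign. Take

$$
\ell(\theta;X)=\tfrac12\tau(1)\,(\zeta-\gamma\theta_JS).
$$

The envelope is at most $\tau(1)$. Applying Lemma 6 at $\theta$ and at $v$ gives

$$
\Delta(\theta)\ge\tfrac12\tau(1)\,\gamma\beta\Big(\frac34-\frac{\langle v,\theta\rangle}d\Big).\tag{15}
$$

Changing one coordinate of $v$ changes the law of the sample by a KL divergence of

$$
\frac nd\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3n\beta^2}d=\frac3{100}.
$$

By Pinsker's inequality, the total variation distance is at most $1/8$. For uniform $v$, it follows that $\mathbb E[v_j\widehat\theta_j]\le1/8$ for every $j$. Markov's inequality, applied to $1+\langle v,\widehat\theta\rangle/d\ge0$, shows that $\langle v,\widehat\theta\rangle/d\le1/2$ with probability at least $1/4$. By (15),

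$$
\mathfrak M_n(d,t)\ge\frac{\tau(1)\gamma\beta}8\ge c\,\tau(1)\frac{d/n}{\sqrt{\rho+d/n}}.\tag{16}
$$

If $\rho>\rho_0$, the final bound in (16) follows instead from (13), because $T(\epsilon)\ge\tau(1)\epsilon$. Finally,

$$
\frac\epsilon{\sqrt{\rho+\epsilon}}\le\frac{8d/n}{\sqrt{\rho+d/n}}+\sqrt{\frac tn},
$$

so (13), (14) and (16) together prove Theorem 3. ∎

## C Proof of Theorem 4

In this appendix, constants may also depend on $\alpha$ or $q$. On $[2,\infty)$ we have $f_k(L)\asymp L^k$ for $k>1$, and $f_1(L)\asymp L\log L$. Solving $f_k(\Lambda)=\bar\rho/\epsilon$ therefore gives

$$
\epsilon\Lambda\asymp\psi_k.\tag{17}
$$

**Lower bound.** In Examples 1 and 2, the stated profile has $\tau(\epsilon)=b$ and $\tau(1)=M$. In Example 3, take $\tau=b/2$ on $(0,\epsilon]$ and $\tau=M/2$ elsewhere. Then $\|\tau\|_q\le M$, so every distribution with this profile satisfies the moment condition. In all three cases, the lower bound follows from Theorem 3, Lemma 2 and (17).

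**Upper bound.** In Examples 1 and 2, use the stated profiles. In Example 3, let $F^\downarrow$ be the decreasing rearrangement of $F$ under $P_0$, and use

$$
\tau(u)=\max\big\{F^\downarrow(u),\ M,\ b\,\mathbf 1\{u\le\epsilon\}\big\}.
$$

Then $\|\tau\|_q\le3M$, and $\tau(\epsilon)=b$ by Markov's inequality. In particular, the truncation level does not depend on $P_0$.

We claim that in every case

$$
T(\epsilon)\le Cb\epsilon\Lambda,\qquad\sigma\le C(M+b\sqrt\epsilon),\qquad V\le C(M+b\sqrt\epsilon\,\Lambda).\tag{18}
$$

Since $t/n\le\epsilon\le\bar\rho$ and $\Lambda\ge1$, these bounds and (17) imply

$$
r_n(\epsilon,t)\le C\Big(b\psi_k+\frac{M\epsilon}{\sqrt{\bar\rho}}+M\sqrt{\frac tn}\Big).
$$

The right side does not depend on $P_0$. Applying Theorem 2 with $r$ equal to $C_1$ times this quantity gives the upper bound. It remains to prove (18).

*The bound on $T$.* Suppose that $k>1$. Since $L^k\le C(1+f_k(L))$, every feasible weight has $\int_0^\epsilon L^k\le C\bar\rho$. We also have $\int_0^\epsilon\tau^{k_*}\le C\epsilon b^{k_*}$. This is immediate in Example 1. It follows from $\tau(\epsilon v)\le b\log^{1/\alpha}(e/v)$ in Example 2, and from Hölder's inequality in Example 3. Another application of Hölder's inequality gives $T(\epsilon)\le Cb\,\epsilon^{1/k_*}\bar\rho^{1/k}$, and (17) finishes this case.

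For $k=1$, let $s=\frac13\log(e\bar\rho/\epsilon)$ and $\lambda=b/s$. Since $\bar\rho\le3/2$, we have $s\le\frac12\log(e/\epsilon)$. In Example 1, and in Example 2 with $\alpha\ge1$, it follows that for $v\in(0,1]$,

$$
\frac{\tau(\epsilon v)}\lambda\le s\Big(1+\frac{\log(1/v)}{\log(e/\epsilon)}\Big)\le s+\tfrac12\log(1/v).
$$

The Fenchel–Young inequality on $(0,\epsilon]$ and (17) now give

$$
T(\epsilon)\le\lambda\rho+\lambda\int_0^\epsilon e^{\tau(u)/\lambda}\,du\le\lambda(\rho+2\epsilon e^s)\le C\lambda\bar\rho\le Cb\epsilon\Lambda.
$$

*The bound on $\sigma$.* For each fixed $m\in[2,\infty)$,

$$
\|\tau_\epsilon\|_m\le C_m(M+b\epsilon^{1/m}).\tag{19}
$$

In Examples 1 and 2, and in Example 3 with $m\le q$, this holds because $\|\tau\|_m\le C_mM$. In Example 3 with $m>q$, we have $\|\tau_\epsilon\|_m^m\le b^{m-q}(3M)^q=3^qb^m\epsilon$. The case $m=2$ of (19) bounds $\sigma$.

*The bound on $V$.* Let $L$ be admissible in the definition of $V$, and put $\widetilde L=L\mathbf 1\{L>2\}$. Then $\|\tau_\epsilon L\|_2\le2\sigma+\|\tau_\epsilon\widetilde L\|_2$.

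If $k>2$, then $\|\widetilde L\|_k\le C\rho^{1/k}$. Apply Hölder's inequality and (19) with $1/m=1/2-1/k$. Using $\rho\le1$ and (17), we get

$$
\|\tau_\epsilon\widetilde L\|_2\le C\rho^{1/k}\big(M+b\epsilon^{1/2-1/k}\big)\le C(M+b\sqrt\epsilon\,\Lambda).
$$

If $1\le k\le2$, the growth of $f_k$ gives $L^2/f_k(L)\le C\Lambda^2/f_k(\Lambda)$ for $2\le L\le\Lambda$. Hence

$$
\|\widetilde L\|_2^2\le\frac{C\rho\Lambda^2}{f_k(\Lambda)}\le C\epsilon\Lambda^2,
$$

and so $\|\tau_\epsilon\widetilde L\|_2\le Cb\sqrt\epsilon\,\Lambda$. This proves (18) and the theorem. ∎
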